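# The VC Bound from Fitting Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the VC bound that Kääriäinen derived from the Rademacher bound. A random part of the learning sample is mixed with fresh examples whose labels have been reversed. The labels of the mixture are fair coin tosses, so a class with few labelings rarely fits it. A classifier that overfits the learning sample, however, has an increased chance of fitting it. Comparing the two probabilities proves the bound, with its additive confidence term removed. The proof needs no symmetrization inequality, maximal inequality or concentration theorem. As a byproduct, the same comparison gives a penalty smaller than Devroye's whenever the new penalty is at most 1/4.

**Key Words and Phrases:** Learning Theory, Generalization Error, VC Dimension, Random Labels

## 1 Introduction

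A VC bound limits the gap between the generalization error and the empirical error of all classifiers in a class at once. Kääriäinen [9, Theorem 4] obtained such a bound, with small explicit constants, from the Rademacher bound of Bartlett and Mendelson [2]. The Rademacher bound rests on symmetrization and McDiarmid's inequality. To these he added Hoeffding's inequality, a union bound over Hamming balls, and Sauer's lemma. The current textbook proof [11, Chapter 3] has the same outline, with Massart's lemma [10] in place of the Hamming balls.

The shortest earlier proof known to us avoids McDiarmid's inequality by symmetrizing an exponential moment [15, Lemma 2.3.1]. Portier [12] gives a recent version of this method for relative deviations. The method still compares the error gap with a Rademacher process and then bounds that process.

In this note both stages are replaced by estimating the probability of a single event in two ways. The event is that some classifier makes no mistakes on an auxiliary sample. The whole proof consists of Lemmas 1 and 2 and Theorem 2. Section 4 compares it with the earlier proofs and shows that it also yields better constants.

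Several ingredients have precedents. Estimating an event on an enlarged sample in two ways is the plan of Vapnik and Chervonenkis [16]. Cover [5] computed the probability of fitting random labels by counting. Labels are reversed on half of a sample in the maximum discrepancy penalty [1], and Clarkson and Shor [4] use subsampling to pass from few violations to none. The product in Lemma 2 is the capital process studied, for a single mean, by Waudby-Smith and Ramdas [17]. The convexity step in Theorem 2 is Hoeffding's [7]. To our knowledge, Lemma 2, the construction that proves it, and Theorem 3 are new.

## 2 Background

The learning sample $S$ consists of $n$ independent examples $(X_i,Y_i)$ with a common distribution $P$ on $\mathcal X\times\{-1,+1\}$. Let $F$ be a nonempty class of classifiers $f:\mathcal X\to\{-1,+1\}$, and write

$$\ell_i(f)=1_{\{f(X_i)\ne Y_i\}},\qquad \hat\epsilon(f)=\frac1n\sum_{i=1}^n\ell_i(f),\qquad \epsilon(f)=P(f(X)\ne Y).$$

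As usual, events and suprema involving $F$ are assumed to be measurable. Throughout, $0<\delta<1$.

**Definition 1** *The shatter coefficient $N(F,n)$ is the largest size of the set $\{(f(x_1),\dots,f(x_n)) \mid f\in F\}$ over all $x_1,\dots,x_n\in\mathcal X$. A set of points is shattered if $F$ realizes all of its labelings. The VC dimension of $F$ is the largest size of a shattered set.*

Note that $N(F,n)$ is nondecreasing in $n$. Like the proofs mentioned above, ours uses the VC dimension only through the following classical lemma [13, 16]. We include the usual induction, with a weight in place of binomial coefficients.

**Lemma 1 (Sauer's lemma)** *If $F$ has VC dimension at most $d$ and $0<d\le n$, then $N(F,n)\le(en/d)^d$.*

**Proof.** Put $a=d/n\le1$. We show by induction on $m$ that a set $V\subseteq\{-1,+1\}^m$ of VC dimension at most $k$, where $k\ge 0$, satisfies $|V|\le(1+a)^ma^{-k}$. If $m=0$ or $k<1$, then $|V|\le1$ and the claim holds.

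Otherwise, let $V'$ be the projection of $V$ to the first $m-1$ coordinates. Let $V''\subseteq V'$ consist of the vectors that have both of their extensions in $V$. A set shattered by $V''$, together with the last coordinate, is shattered by $V$. So $V'$ and $V''$ have VC dimension at most $k$ and $k-1$, and

$$|V|=|V'|+|V''|\le(1+a)^{m-1}(a^{-k}+a^{1-k})=(1+a)^ma^{-k}.$$

Hence $N(F,n)\le(1+d/n)^n(n/d)^d\le(en/d)^d$. □

The result to be proved is the following.

**Theorem 1 (Kääriäinen [9, Theorem 4])** *Suppose that $F$ has VC dimension at most $d\le n$. With probability at least $1-\delta$, every $f\in F$ satisfies*

$$\epsilon(f)\le\hat\epsilon(f)+\sqrt2\sqrt{\frac{d(\ln(n/d)+1)+\ln(2/\delta)}{n}}+\frac3{\sqrt2}\sqrt{\frac{\ln(4/\delta)}n}.\tag{1}$$

If $d=0$, then $N(F,n)=1$ and we read $d\ln(n/d)$ as $0$.

The condition $d\le n$ is implicit in [9], where it enters through Sauer's lemma. Some such condition is necessary. For $d=\lfloor en\rfloor$ the penalty in (1) tends to zero as $n$ grows. Yet on $d$ equally likely points, all labeled $+1$, some classifier always has $\epsilon(f)-\hat\epsilon(f)\ge1-n/d$.

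## 3 Deriving the VC Bound from Random Labels

For $0\le t\le1$ and $f\in F$, define

$$u_i(f)=\epsilon(f)-\ell_i(f),\qquad W_t(f)=\prod_{i=1}^n\bigl(1+t\,u_i(f)\bigr).$$

The numbers $u_i(f)$ lie in $[-1,1]$, and their average is $\epsilon(f)-\hat\epsilon(f)$.

**Lemma 2** *For every $t\in[0,1]$ we have $\mathbb E\sup_{f\in F}W_t(f)\le N(F,n)$.*

**Proof.** Build a list $T$ of labeled examples in $n$ steps, using random choices independent of each other and of $S$. In step $i$,

- with probability $\frac{1-t}{1+t}$, add nothing;
- with probability $\frac{t}{1+t}$, add $(X_i,Y_i)$;
- with probability $\frac{t}{1+t}$, draw a fresh $(X,Y)$ from $P$ and add $(X,-Y)$.

Let $A$ be the event that some $f\in F$ makes no mistakes on $T$.

First fix $S$. A classifier $f$ is correct on a fresh reversed example with probability $\epsilon(f)$. It therefore avoids a mistake in step $i$ with probability

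$$\frac{(1-t)+t(1-\ell_i(f))+t\,\epsilon(f)}{1+t}=\frac{1+t\,u_i(f)}{1+t}.$$

The steps are independent and $f$ is arbitrary, so

$$\mathbb P(A\mid S)\ge\frac{\sup_{f\in F}W_t(f)}{(1+t)^n}.$$

Now let $S$ be random, and fix only which steps add an example. The entries of $T$ are then independent, and each is an example from $P$ whose label has been reversed with probability $1/2$. Given the points of $T$, all $2^{|T|}$ label sequences are thus equally likely. The class $F$ realizes at most $N(F,n)$ of them, so

$$\mathbb P(A)\le N(F,n)\,\mathbb E\,2^{-|T|}=N(F,n)\left(\frac{1-t}{1+t}+\frac12\cdot\frac{2t}{1+t}\right)^n=\frac{N(F,n)}{(1+t)^n}.$$

The lemma follows because $\mathbb P(A)=\mathbb E\,\mathbb P(A\mid S)$. □

**Theorem 2** *For every $s>0$,*

$$\mathbb P\bigl(\exists f\in F:\ \epsilon(f)-\hat\epsilon(f)\ge s\bigr)\le N(F,n)\,e^{-ns^2/2}.\tag{2}$$

*In particular, if $F$ has VC dimension at most $d\le n$, then with probability at least $1-\delta$ every $f\in F$ satisfies*

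$$\epsilon(f)\le\hat\epsilon(f)+\sqrt2\sqrt{\frac{d(\ln(n/d)+1)+\ln(1/\delta)}n}.\tag{3}$$

**Proof.** Let $t=\tanh s$. For $u\in[-1,1]$, convexity and $\cosh s\le e^{s^2/2}$ give

$$e^{su}\le\cosh s+u\sinh s\le e^{s^2/2}(1+tu).\tag{4}$$

If $\epsilon(f)-\hat\epsilon(f)\ge s$, then multiplying (4) over $u=u_1(f),\dots,u_n(f)$ gives $W_t(f)\ge e^{ns^2/2}$. Markov's inequality and Lemma 2 yield (2). When $s$ is the penalty in (3), the right side of (2) is at most $\delta$ by Lemma 1. □

The penalty in (3) is smaller than the first of the two penalty terms in (1). **This completes the proof of Theorem 1.**

The estimates in [9] for the Rademacher penalty $R_n(F)=\sup_{f\in F}\frac1n\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent fair signs, were not needed. They follow from the same count. Fix $S$, and let $N(F,S)$ be the number of labelings of its points that $F$ realizes. In step $i$, add $(X_i,\sigma_i)$ to $T$ with probability $2t/(1+t)$, and otherwise add nothing. Given the signs, $f$ avoids a mistake in this step with probability $(1+t\sigma_if(X_i))/(1+t)$. The proof of Lemma 2, followed by (4), now gives the familiar bound [10]

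$$\mathbb E\bigl[e^{nsR_n(F)}\mid S\bigr]\le N(F,S)\,e^{ns^2/2}\qquad(s>0).$$

By Markov's inequality, $R_n(F)$ is at most the penalty in (3) with probability at least $1-\delta$, which is [9, Lemma 3]. Jensen's inequality and optimization over $s$ give $\mathbb E[R_n(F)\mid S]\le\sqrt{2\ln N(F,S)/n}$, which improves the estimate in [9, Lemma 2].

## 4 The Advantages of Random Labels over Symmetrization

Inequality (2) can also be obtained by the exponential moment method mentioned in the introduction. That proof and ours share Sauer's lemma, Markov's inequality and the estimate $\cosh s\le e^{s^2/2}$. Beyond these, the exponential moment method takes four steps.

1. Jensen's inequality replaces the generalization error by the error on a ghost sample, inside the supremum and the exponential.
2. Exchanging examples between the two samples introduces random signs.
3. The supremum is split in two, and convexity separates the halves. Without this step one gets $N(F,2n)$ instead of $N(F,n)$.
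4. The remaining supremum is bounded by a sum over labelings, and the moment generating function of each term is computed.

Our proof has in their place the count in Lemma 2 and the one-variable convexity bound in (4). The fresh examples do the work of a ghost sample. They replace original examples rather than accompany them, so there are never more than $n$ points and nothing has to be exchanged or split. Asking for a perfect fit makes the probabilities exact: a product for one classifier, and a count of labelings for the class.

The shorter argument also loses less. Symmetrization costs a factor of 2 in the penalty. Devroye [6] and Catoni [3] reduce this cost by enlarging the ghost sample, which increases the shatter coefficient. In our proof the factor is lost only in (4). A more careful estimate of $W_t(f)$ recovers it with no change to Lemma 2. This refinement is not needed for Theorem 1.

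**Theorem 3** *For $0<s\le1/4$,*

$$\mathbb P\bigl(\exists f\in F:\ \epsilon(f)-\hat\epsilon(f)\ge s\bigr)\le N(F,n)\,e^{-2ns^2}.$$

**Proof.** Put $\tau=4s\le1$, and suppose that $p=\epsilon(f)$ and $q=\hat\epsilon(f)$ satisfy $p-q\ge s$. By Lemma 2 and Markov's inequality, it suffices to show $\phi(\tau)\ge2s^2$, where

$$\phi(t)=\tfrac1n\ln W_t(f)=(1-q)\ln(1+tp)+q\ln(1-t+tp).$$

Since $p>0$, both logarithms are defined for $t\in[0,1]$. With $v=2p-1$ and $w=1-v^2$, differentiation gives

$$\phi'(t)=\frac{p-q-tw/4}{D},\qquad D=(1+tp)(1-t+tp)=1+tv-\frac{t^2w}4>0.$$

On $[0,\tau]$ the numerator is at least $s-tw/4\ge0$. Using $1/D\ge2-D$ and $\phi(0)=0$, we get

$$\phi(\tau)\ge\int_0^\tau\Bigl(s-\frac{tw}4\Bigr)\Bigl(1-tv+\frac{t^2w}4\Bigr)dt=2s^2+\frac{s^2}{12}\,Q,$$

where

$$Q=24v^2(1-\tau v)+w\bigl[(1+3v^2)\tau^2-8v\tau\bigr].$$

If $v\le0$, every term of $Q$ is nonnegative. If $v>0$, then $1-\tau v\ge1-v$, and completing the square shows that the bracket is at least $-16v^2/(1+3v^2)$. Hence

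$$Q\ge\frac{8v^2(1-v)\bigl((1-v)^2+8v^2\bigr)}{1+3v^2}\ge0.\qquad\square$$

Thus, for $s\le 1/4$, the class obeys the bound that Hoeffding's inequality and the union bound give for $N(F,n)$ fixed classifiers.

Some restriction on $s$ is necessary. Let $F$ contain all classifiers on $10n$ equally likely points, all labeled $+1$. A gap of at least $0.9$ then always occurs, while $N(F,n)e^{-2n(0.9)^2}=2^ne^{-1.62n}<1/2$. A two-sided bound of the same form, with an extra factor 2, is stated for all $s>0$ in [8] and attributed there to Vapnik and Chervonenkis. The example shows that it fails in that generality.

By Theorem 3 and Lemma 1, the penalty in (3) can be halved to

$$\sqrt{\frac{d(\ln(n/d)+1)+\ln(1/\delta)}{2n}}\tag{5}$$

whenever (5) is at most $1/4$. This is smaller than Devroye's penalty

$$\sqrt{\frac{d(\ln(n^2/d)+1)+\ln(4/\delta)+8}{2n}},$$

which serves as the benchmark in [9, Theorem 1]. For $n=10^4$, $d=10$ and $\delta=0.01$, the penalties in (1), (3) and (5) are about $0.182$, $0.129$ and $0.065$, and Devroye's is about $0.096$. Chaining removes the factor $\ln(n/d)$ altogether [14] and so does better for very large $n/d$, at the price of a much longer proof and larger constants.
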